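# Two bits per example: the exact limit of squared Euclidean distance regularization for the logistic loss

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that regularizes with the squared Euclidean distance has its weight vector in the span of the training instances. Dereziński and Warmuth showed that such an algorithm needs $\Omega(n)$ examples to pick one of $n$ random $\pm1$ features, whichever kernel it uses. We ask which kernel is best for this task and what its learning curve is. We answer both questions for the logistic loss, among kernels fixed before the instances are drawn. After $k$ examples, the optimal average loss is $\frac2n\,\mathbb E\,(\mathrm{Bin}(n,\frac12)-k)_+$, up to an additive $n^2 2^{-k}$. This is essentially the straight line $1-2k/n$, and it is attained by a kernel that performs run-length encoding.

The lower bound follows from a sharp inequality for logistic regression: on any design matrix, $k$ weights fit at most $2k$ bits of random labels in expectation. Kernels tailored to the instances obey the same line when there are sufficiently many instances, and beat it when there are only $n$.

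## 1 Introduction

Let the instances be uniformly random vectors $\mathbf x\in\{-1,1\}^n$. There are $n$ targets, and the $j$-th one labels $\mathbf x$ by its feature $x_j$. The learner fixes an arbitrary expansion $\phi$, receives $k$ labeled instances, and outputs a linear combination $\mathbf w$ of their expansions. On a fresh instance it pays the logistic loss of the activation $\mathbf w\cdot\phi(\mathbf x)$. We measure this loss in bits, so that the zero vector has loss 1, and we average it over the targets.

About $\log_2 n$ examples reveal the target, but a learner confined to the span needs far more. For a random $n\times n$ matrix of instances, Dereziński and Warmuth [DW14] proved that its average loss is at least $\frac15-\frac{4k}n$. Their proof counts sign patterns and does not indicate what a good expansion looks like. We show that the optimal curve for our problem is

$$\Lambda(n,k):=\frac2n\,\mathbb E\,(B_n-k)_+ ,\qquad B_n\sim\mathrm{Bin}(n,\tfrac12).$$

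By Jensen's inequality and $\mathbb E(B_n-\frac n2)_+\le\frac{\sqrt n}4$,

$$\Big(1-\frac{2k}n\Big)_+\le\Lambda(n,k)\le\Big(1-\frac{2k}n\Big)_++\frac1{2\sqrt n}.$$

So when the goal is vanishing loss, each irrelevant random feature costs half an example.

**The optimal kernel**

The optimal expansion stores the first $k$ runs of equal signs in $\mathbf x$ and discards the rest (Figure 1). It is certain about the features inside these runs and abstains on all others. A run has mean length 2, which explains the slope.

$$
\begin{array}{r|cc|c|ccc|cccc}
\text{instance}&+&+&-&+&+&+&-&-&+&-\\
\text{activation}&+\infty&+\infty&-\infty&+\infty&+\infty&+\infty&0&0&0&0\\
\text{loss}&0&0&0&0&0&0&1&1&1&1
\end{array}
$$

**Figure 1:** Limiting behavior of the optimal expansion on one instance, for $k=3$. Column $j$ shows what happens when the target is $j$.

The logistic loss also gives partial credit. An expansion could therefore keep a little information about every feature, or mix confident and tentative predictions on many scales. Our main task is to show that none of these options does better.

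**Related work**

For the square loss, Warmuth and Vishwanathan [WV05] proved the bound $1-k/n$ on Hadamard matrices and left the logistic loss open. Extensions of their argument [KMS20, Hsu25] also concern the square loss, and need only orthogonal or nearly orthogonal targets. Orthogonality does not give a linear bound for the logistic loss, because the Sylvester–Hadamard matrix of order $4^d$ has the signs of a matrix of rank $3^d$ [FKL+01]. The lower bounds of [WKA21, GYWB26] cover other losses by using rotation invariance, which does not allow arbitrary expansions. The bound of [DW14] is the best earlier one we know for the logistic loss and every expansion. It also applies to expansions tailored to a square matrix of instances, a case we return to in Section 4.

The constant 2 is familiar from Cover's theorem [Cov65]: a threshold neuron with $k$ weights separates about $2k$ randomly labeled points in general position. MacKay [Mac03] describes this as a capacity of two bits per weight. Cover's count concerns perfect separation and does not bound the likelihood on non-separable data. For such data, Wilks' theorem [Wil38] gives an asymptotic fit of $1/(2\ln2)\approx0.72$ bits per weight on regular designs. Wilks' approximation is known to underestimate likelihood ratios in high dimension [SCC19]. Our Theorem 3 determines the exact worst case over all designs.

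We borrow the embedding of sign sequences by polynomials from [AFR85], and the finite-sample density of the least absolute deviations estimator from [BK78]. Lemma 4 is an optimization version of the recursion in Cover's proof.

**Outline**

Section 2 defines the class of algorithms. Section 3 proves the exact learning curve. Section 4 treats expansions that depend on the instances, and Section 5 lists open problems.

## 2 Notations

Let $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=\log_2(1+e^{-t})$. The logistic loss of activation $a$ on label $y\in\{-1,1\}$ is $\ell(ya)$. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

A *logistic random variable* $\xi$ has distribution function $\sigma$. It is symmetric, and

$$\mathbb E(\xi-t)_+=\int_t^\infty\sigma(-s)\,ds=\ln 2\cdot\ell(t).\tag{1}$$

In particular $\mathbb E|\xi|=2\ln2$.

For a matrix $\mathbf W$ with rows $\mathbf w_1,\dots,\mathbf w_n$, let $\mathbf W_H$ consist of the rows indexed by $H$. The set $H$ is always a uniformly random subset of $\{1,\dots,n\}$. Adding one coin at a time gives

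$$2\,\mathbb E(B_n-k)_+=\sum_{j=1}^n\Pr(B_{j-1}\ge k).\tag{2}$$

**Definition 1** *A span algorithm first chooses a map $\phi$ from $\{-1,1\}^n$ to a real inner product space. It then receives $k$ independent uniform instances labeled by a target $j$. It outputs a vector $\mathbf w$ in the span of their expansions, and a bias $b\in\mathbb R$. Its loss on target $j$ is*

$$R_j=\mathbb E\,\ell\big(x_j(\mathbf w\cdot\phi(\mathbf x)+b)\big),$$

*where $\mathbf x$ is a fresh uniform instance and the expectation includes the training sample. Both stages may be randomized.*

This class contains Gradient Descent started at zero and every minimizer of a training loss plus $\lambda\|\mathbf w\|_2^2$ with $\lambda>0$. We put no bound on the size of the features or the weights.

## 3 Main Result

**Theorem 2** *Let $1\le k\le n$.*

*(i) Every span algorithm satisfies $\frac1n\sum_jR_j\ge\Lambda(n,k)$.*

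*(ii) Some span algorithm, with an expansion into $\mathbb R^k$ and no bias, satisfies $R_j\le\Pr(B_{j-1}\ge k)+n^22^{-k}$ for all $j$. Its average loss is therefore at most $\Lambda(n,k)+n^22^{-k}$.*

For the lower bound we exchange the roles of instances and targets. The $n$ weight vectors of the algorithm form a design matrix of rank at most $k$. A fresh instance supplies $n$ random labels, and the best its expansion can do is solve the resulting logistic regression problem. We therefore need the following inequality.

**Theorem 3** *Let $\mathbf W\in\mathbb R^{n\times k}$ and $\mathbf b\in\mathbb R^n$, and let $\mathbf y$ be uniform on $\{-1,1\}^n$. Then*

$$\mathbb E\,\inf_{\mathbf v\in\mathbb R^k}\sum_{j=1}^n\ell\big(y_j(\mathbf w_j\cdot\mathbf v+b_j)\big)\ \ge\ n-2\,\mathbb E\operatorname{rank}\mathbf W_H.\tag{3}$$

*For $\mathbf b=\mathbf 0$ and every $\mathbf W$, the infimum of the left side over positive rescalings of the rows equals the right side.*

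The proof has two steps. The first turns logistic regression with random labels into least absolute deviations regression on a random half of the rows. It rests on this exchange inequality.

**Lemma 4** *If $f:\mathbb R^k\to[0,\infty)$ is convex and $r:\mathbb R^k\to\mathbb R$ is affine, then*

$$\inf(f+r_+)+\inf(f+r_-)\ \ge\ \inf f+\inf(f+|r|).$$

**Proof** Given $\mathbf v_1,\mathbf v_2$, it suffices to find $\mathbf u,\mathbf u'$ with

$$f(\mathbf u')+f(\mathbf u)+|r(\mathbf u)|\le f(\mathbf v_1)+r(\mathbf v_1)_++f(\mathbf v_2)+r(\mathbf v_2)_-.$$

If $r(\mathbf v_1)\ge0$, take $\mathbf u=\mathbf v_1$. Otherwise, if $r(\mathbf v_2)\le0$, take $\mathbf u=\mathbf v_2$. In the remaining case, let $\mathbf u$ be the zero of $r$ on the segment from $\mathbf v_1$ to $\mathbf v_2$. In each case $|r(\mathbf u)|\le r(\mathbf v_1)_++r(\mathbf v_2)_-$. With $\mathbf u'=\mathbf v_1+\mathbf v_2-\mathbf u$, convexity gives $f(\mathbf u)+f(\mathbf u')\le f(\mathbf v_1)+f(\mathbf v_2)$. □

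The second step shows that coordinate subspaces are the best at approximating logistic noise in the 1-norm.

**Lemma 5** *Let $\boldsymbol\xi\in\mathbb R^m$ have independent logistic coordinates, and let $E\subseteq\mathbb R^m$ be a subspace of dimension $d$. Then*

$$\mathbb E\,\min_{\mathbf u\in E}\|\boldsymbol\xi-\mathbf u\|_1\ \ge\ (m-d)\cdot2\ln2.$$

**Proof** The cases $d=0$ and $d=m$ are immediate, so let $0<d<m$. Write $E$ as the column space of an $m\times d$ matrix $\mathbf Z$ with rows $\mathbf z_i$. We call $\xi_i-\mathbf z_i\cdot\mathbf v$ the $i$-th residual of $\mathbf v$.

*General position.* The minimum is continuous in $\mathbf Z$ at matrices of full rank, and it is at most $\|\boldsymbol\xi\|_1$. By dominated convergence it suffices to treat a dense set of matrices. We may thus assume that any $d$ rows are linearly independent.

A *type* is a pair $(S,\boldsymbol\varepsilon)$, where $S$ is a set of $d$ rows and $\varepsilon_i\in\{-1,1\}$ for $i\notin S$. Each type determines a unique $\boldsymbol\psi\in\mathbb R^m$ with

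$$\mathbf Z^\top\boldsymbol\psi=\mathbf 0,\qquad\psi_i=\varepsilon_i\ \text{ for } i\notin S.$$

For $i\in S$, the coordinate $\psi_i$ is a rational function of $\mathbf Z$ that is halved when $\mathbf z_i$ is doubled. It is therefore not identically $1$ or $-1$. So we may also assume that $|\psi_i|\ne1$ for all types and all $i\in S$. Call a type *admissible* if $|\psi_i|<1$ for all $i\in S$.

*A partition of the sample space.* For an admissible type, let $A_{S,\boldsymbol\varepsilon}$ be the event that $\mathbf v=\mathbf Z_S^{-1}\boldsymbol\xi_S$ satisfies $\varepsilon_i(\xi_i-\mathbf z_i\cdot\mathbf v)>0$ for all $i\notin S$. On this event, every $\mathbf v'$ has

$$\|\boldsymbol\xi-\mathbf Z\mathbf v'\|_1\ge\boldsymbol\psi\cdot(\boldsymbol\xi-\mathbf Z\mathbf v')=\boldsymbol\psi\cdot(\boldsymbol\xi-\mathbf Z\mathbf v)=\|\boldsymbol\xi-\mathbf Z\mathbf v\|_1.$$

Equality forces the residuals of $\mathbf v'$ on $S$ to vanish. Hence $\mathbf v$ is the unique minimizer, and the events $A_{S,\boldsymbol\varepsilon}$ are disjoint.

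Conversely, the objective is piecewise linear and coercive, so some minimizer has at least $d$ zero residuals. Almost surely no point has more than $d$. The subgradient condition at this minimizer says that its zero set and residual signs form a type with $|\psi_i|\le1$ on $S$. That type is admissible. Thus the probabilities of the events $A_{S,\boldsymbol\varepsilon}$ sum to 1.

*The cost on one event.* Fix an admissible type and write $A$ for its event. Put $t_i(\mathbf v)=\varepsilon_i\,\mathbf z_i\cdot\mathbf v$ and $T(\mathbf v)=\sum_{i\notin S}t_i(\mathbf v)$. Restricted to $A$, the minimizer has density

$$p(\mathbf v)=|\det\mathbf Z_S|\prod_{i\in S}\sigma'(\mathbf z_i\cdot\mathbf v)\prod_{i\notin S}\sigma(-t_i(\mathbf v)),$$

whose total mass is $\Pr(A)$. Given $A$ and $\mathbf v$, the absolute residual of a row $i\notin S$ has mean $\mu(t_i(\mathbf v))$, where by (1)

$$\mu(t):=\mathbb E[\xi-t\mid\xi>t]=(1+e^t)\ln(1+e^{-t}).$$

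Its derivatives are

$$\mu'(t)=e^t\ln(1+e^{-t})-1,\qquad\mu''(t)=e^t\Big(\ln(1+e^{-t})-\frac{e^{-t}}{1+e^{-t}}\Big)\ge0.$$

So $\mu$ lies above its tangent at zero, that is, $\mu(t)\ge2\ln2-(1-\ln2)\,t$. Summing over $i\notin S$ gives

$$\mathbb E\Big[\mathbf 1_A\min_{\mathbf u\in E}\|\boldsymbol\xi-\mathbf u\|_1\Big]\ge(m-d)\cdot2\ln2\cdot\Pr(A)-(1-\ln2)\int Tp.\tag{4}$$

The integral converges absolutely, because $\sigma'$ has exponential tails and $\mathbf Z_S$ is invertible.

*Reflection.* The function $\sigma'$ is even and $\sigma(t)=e^t\sigma(-t)$. Hence $p(-\mathbf v)=e^{T(\mathbf v)}p(\mathbf v)$. Since $T$ is odd, the substitution $\mathbf v\mapsto-\mathbf v$ yields $\int Tp=-\int Te^Tp$. It follows that

$$\int Tp=\frac12\int T\,(1-e^T)\,p\ \le\ 0.$$

We can therefore drop the last term of (4). Summing over the admissible types proves the lemma. □

**Proof of Theorem 3** Let $\xi_1,\dots,\xi_n$ be independent logistic variables, and put $r_j(\mathbf v)=\xi_j-b_j-\mathbf w_j\cdot\mathbf v$. By (1) and symmetry,

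$$\ln2\cdot\ell\big(y_j(\mathbf w_j\cdot\mathbf v+b_j)\big)=\mathbb E_{\xi_j}\big(y_jr_j(\mathbf v)\big)_+.$$

An infimum of expectations is at least the expectation of the infimum. So $\ln2$ times the left side of (3) is at least

$$\mathbb E_{\boldsymbol\xi}\,\mathbb E_{\mathbf y}\inf_{\mathbf v}\sum_j\big(y_jr_j(\mathbf v)\big)_+.$$

Condition on everything except $y_1$. By Lemma 4, this quantity does not increase if we replace the first term by $h_1|r_1|$, where $h_1\in\{0,1\}$ is an independent fair coin. All terms remain nonnegative and convex, so we can do the same for $j=2,\dots,n$. We arrive at the lower bound

$$\mathbb E_H\,\mathbb E_{\boldsymbol\xi}\inf_{\mathbf v}\sum_{j\in H}|r_j(\mathbf v)|=\mathbb E_H\,\mathbb E_{\boldsymbol\xi}\,D_H(\boldsymbol\xi_H-\mathbf b_H),$$

where $D_H$ is the 1-norm distance to the column space of $\mathbf W_H$.

The function $\mathbf b\mapsto\mathbb E_{\boldsymbol\xi}D_H(\boldsymbol\xi_H-\mathbf b_H)$ is convex and even, so it is smallest at zero. By Lemma 5, its value there is at least $2\ln2\,(|H|-\operatorname{rank}\mathbf W_H)$. Since $2\,\mathbb E|H|=n$, this proves (3).

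For sharpness, multiply row $j$ by $\tau^{-j}$ and let $\tau\to\infty$. Given $\mathbf y$, call $j$ *free* if some $\mathbf v_j$ satisfies $y_j\mathbf w_j\cdot\mathbf v_j=1$ and $y_i\mathbf w_i\cdot\mathbf v_j\ge0$ for all $i<j$. With $\mathbf v=\sum_{j\text{ free}}\tau^{j+1/2}\mathbf v_j$, the label times the activation of the rescaled row $i$ is

$$\sum_{j\text{ free}}\tau^{j-i+1/2}\,y_i\mathbf w_i\cdot\mathbf v_j.$$

The terms with $j<i$ tend to zero, and those with $j>i$ are nonnegative. If $i$ is free, its own term is $\sqrt\tau$. In the limit, the total loss is thus at most the number of rows that are not free.

To compute the probability that $j$ is free, we may take $y_j=1$ by symmetry. Every convex set $K$ and linear function $r$ satisfy

$$\mathbf 1[K\cap\{r\ge0\}\ne\emptyset]+\mathbf 1[K\cap\{r\le0\}\ne\emptyset]=\mathbf 1[K\ne\emptyset]+\mathbf 1[K\cap\{r=0\}\ne\emptyset].$$

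Applying this to the constraints $i<j$ one at a time shows that

$$\Pr(j\text{ is free})=\Pr\big(\mathbf w_j\notin\operatorname{span}\{\mathbf w_i:i\in H,\ i<j\}\big).$$

The right side is twice the probability that row $j$ belongs to $H$ and increases the rank. Its sum over $j$ is $2\,\mathbb E\operatorname{rank}\mathbf W_H$. □

**Proof of Theorem 2** (i) Fix the training instances and all random choices of the algorithm, and run it once for each target. This produces pairs $(\mathbf w_j,b_j)$, with all $\mathbf w_j$ in one subspace of dimension at most $k$. The activations depend on $\phi(\mathbf x)$ only through its projection onto that subspace. Apply Theorem 3 with $\mathbf y=\mathbf x$. Since $\operatorname{rank}\mathbf W_H\le\min(|H|,k)$, the sum of the $n$ expected losses is at least

$$n-2\,\mathbb E\min(B_n,k)=2\,\mathbb E(B_n-k)_+.$$

Now average over what was fixed.

(ii) Let $J(\mathbf x)$ be the length of the longest prefix of $\mathbf x$ with at most $k-1$ sign changes. Define

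$$q_{\mathbf x}(t)=x_1\prod_{i<J(\mathbf x):\ x_i\ne x_{i+1}}\big(i+\tfrac12-t\big).$$

This polynomial has degree at most $k-1$, and $x_jq_{\mathbf x}(j)>0$ for all $j\le J(\mathbf x)$. Let $\phi(\mathbf x)\in\mathbb R^k$ be its coefficient vector multiplied by $\tau^{J(\mathbf x)+1/2}$. Put $\mathbf w_j=\tau^{-j}(1,j,\dots,j^{k-1})$. Then

$$\mathbf w_j\cdot\phi(\mathbf x)=\tau^{J(\mathbf x)-j+1/2}\,q_{\mathbf x}(j).$$

As $\tau\to\infty$, the loss of this activation tends to 0 if $j\le J(\mathbf x)$, and to 1 otherwise. The sign changes of a uniform instance are independent fair coins, so $\Pr(j>J(\mathbf x))=\Pr(B_{j-1}\ge k)$.

Choose $\tau$ so that all these losses differ from their limits by less than $2^{-k}$. Perturb $\phi$ slightly, keeping this property, so that any $k$ distinct instances have linearly independent expansions.

The $k\times n$ matrix of training instances has two equal rows or two equal columns with probability at most

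$$\binom k22^{-n}+\binom n22^{-k}\le(n^2-n)2^{-k}.$$

In that case the algorithm outputs $\mathbf 0$. Otherwise the labels identify $j$ and the expanded instances span $\mathbb R^k$, so it can output $\mathbf w_j$. This proves the bound on $R_j$. The bound on the average follows from (2). □

The same expansion remains optimal, up to the same additive term, when some targets are more likely than others.

**Corollary 6** *Suppose target $j$ has prior probability $\pi_j$, where $\pi_1\ge\dots\ge\pi_n$. Then every span algorithm satisfies*

$$\sum_j\pi_jR_j\ge\sum_j\pi_j\Pr(B_{j-1}\ge k).$$

**Proof** Apply the proof of Theorem 2(i) to the first $m$ targets. By (2), $\sum_{j\le m}R_j\ge\sum_{j\le m}\Pr(B_{j-1}\ge k)$. Multiply by $\pi_m-\pi_{m+1}\ge0$, where $\pi_{n+1}=0$, and sum over $m$. □

Theorem 3 has two further consequences.

- In logistic regression with $k$ coefficients and fair-coin labels, the statistic $2\ln(\text{maximum likelihood ratio})$ has mean at most $(4\ln2)k\approx2.77k$. This holds for every design and sample size. The constant is optimal for each $k$, whereas Wilks' approximation gives mean $k$.
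- Suppose $n$ logistic output units share a last hidden layer of width $k$ and must reproduce $n$ independent fair bits. Their total expected loss is at least $n-2k$ bits, whatever the earlier layers compute.

## 4 Expansions that depend on the problem matrix

In [DW14] the instances are the rows of a random problem matrix $\mathbf M$, and the first $k$ rows form the training set. The expansion may depend on $\mathbf M$, there is no bias, and the loss is averaged over all entries. The activations then form a prediction matrix $\mathbf P$ of rank at most $k$. We first show that our curve persists in this protocol when $\mathbf M$ is tall.

**Theorem 7** *There is an absolute constant $C$ such that the following holds. Let $n\ge2$ and $1\le k\le n$, and let $\mathbf M$ be a uniformly random $N\times n$ sign matrix. With probability at least $1-e^{-n}$, every real matrix $\mathbf P$ of rank at most $k$ satisfies*

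$$\frac1{Nn}\sum_{i,j}\ell(M_{ij}P_{ij})\ \ge\ \Lambda(n,k)-\frac2n-Cnk\sqrt{\frac{\ln n}N}.$$

**Proof** The entries of $\mathbf P$ are unbounded, so we discretize the loss. With binary entropy $h$ and relative entropy $\mathrm{KL}$ in bits, every $\lambda\in[0,1]$ satisfies

$$\ell(t)=h(\lambda)-\frac{\lambda t}{\ln2}+\mathrm{KL}(\lambda\,\|\,s),\qquad s=\sigma(-t).$$

Round $s$ away from $\frac12$ to a multiple $\lambda$ of $\frac1{3n}$. Then

$$\mathrm{KL}(\lambda\,\|\,s)\le\frac{(\lambda-s)^2}{s(1-s)\ln2}\le\frac2{3n\ln2}\le\frac1n.$$

So the maximum $\tilde\ell(t)$ of the corresponding $3n+1$ affine functions $h(\lambda)-\lambda t/\ln2$ satisfies $\ell-\frac1n\le\tilde\ell\le\ell$.

For $\mathbf W\in\mathbb R^{n\times k}$, let $g_{\mathbf W}(\mathbf x)$ be the least $a\in\{0,\dots,n\}$ for which some $\mathbf v$ satisfies

$$\sum_j\tilde\ell(x_j\mathbf w_j\cdot\mathbf v)\le a.\tag{5}$$

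The value $a=n$ is feasible with $\mathbf v=\mathbf 0$. Moreover, $g_{\mathbf W}(\mathbf x)$ is within 1 of $\inf_{\mathbf v}\sum_j\ell(x_j\mathbf w_j\cdot\mathbf v)$. Theorem 3 thus gives $\mathbb E\,g_{\mathbf W}(\mathbf x)\ge n\Lambda(n,k)-1$.

We now count the functions $g_{\mathbf W}$. Condition (5) is a system of $(3n+1)^n$ linear inequalities in $\mathbf v$. Stack their coefficients and right sides for all $\mathbf x$ and $a$. This gives a matrix with $k+1$ columns and $Q=(n+1)2^n(3n+1)^n$ rows, whose entries are affine in $\mathbf W$.

By Farkas' lemma and Carathéodory's theorem, a subsystem is infeasible exactly when $(0,\dots,0,-1)$ is a nonnegative combination of some linearly independent rows of it. By Cramer's rule, this is decided by the signs of the minors of the stacked matrix. There are at most $(Q+1)^{k+1}$ minors, each a polynomial of degree at most $k+1$ in $nk$ variables.

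Any $m$ real polynomials of degree at most $d$ in $D\le m$ variables have at most $(8edm/D)^D$ sign patterns in $\{-1,0,1\}^m$ [War68, PR93]. Hence there are only $\exp(O(n^2k^2\ln n))$ distinct functions $g_{\mathbf W}$.

Apply Hoeffding's inequality to each function $g_{\mathbf W}/n\in[0,1]$ and take a union bound. With probability at least $1-e^{-n}$, all of their averages over the rows of $\mathbf M$ are at least

$$\Lambda(n,k)-\frac1n-Cnk\sqrt{\frac{\ln n}N}.$$

Finally, any $\mathbf P$ of rank at most $k$ factors as $P_{ij}=\mathbf w_j\cdot\mathbf v_i$. The total loss of row $i$ is then at least $g_{\mathbf W}(\mathbf x_i)-1$, where $\mathbf x_i$ is the $i$-th row of $\mathbf M$. □

Suppose that $n\to\infty$ with $N/(n^4\ln n)\to\infty$ and $3\log_2n\le k\le n$. The losses of the algorithm in Theorem 2(ii) are bounded by 2, so its average over the rows concentrates. Together with Theorem 7, this shows that the optimal average loss is $(1-2k/n)_++o(1)$ with probability tending to 1. Knowing $\mathbf M$ in advance gives no asymptotic advantage.

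Some condition on $N$ is necessary. On a square matrix, two bits per weight can be collected along the rows and the columns at once.

**Proposition 8** *Fix $0<\rho<\frac12$ and let $k=\lfloor\rho n\rfloor$. With probability tending to 1, a random $n\times n$ problem matrix admits an expansion, and an algorithm predicting in the span, with average loss at most $(1-2\rho)^2+o(1)$.*

**Proof** Cover's theorem [Cov65] states the following for $s\ge k$ vectors in $\mathbb R^k$, any $k$ of which are independent. Uniform random signs on them are strictly realized by a linear function with probability $\Pr(B_{s-1}\le k-1)$. For $s=\lfloor2k-n^{2/3}\rfloor$, this probability is $1-\exp(-\Omega(n^{1/3}))$.

Fix such vectors $\mathbf v_1,\dots,\mathbf v_s$. With probability tending to 1, there are $\mathbf w_1,\dots,\mathbf w_n$ with $M_{ij}\,\mathbf v_i\cdot\mathbf w_j>0$ for all $i\le s$ and all $j$. Choose them in general position, using only the first $s$ rows of $\mathbf M$. Apply Cover's theorem again, now to $\mathbf w_1,\dots,\mathbf w_s$. With probability tending to 1, every $i>s$ has a vector $\mathbf v_i$ with $M_{ij}\,\mathbf v_i\cdot\mathbf w_j>0$ for all $j\le s$.

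In both families, multiply the first $s$ vectors by $\tau^2$ and the others by $\tau^{-1}$. As $\tau\to\infty$, the loss tends to 1 on entries with $i,j>s$, and to 0 elsewhere. The average loss thus tends to $(1-s/n)^2$.

Expand row $i$ to the rescaled $\mathbf v_i$. With probability tending to 1, the rows of $\mathbf M$ are distinct and the first $k$ labels identify the target. The first $k$ expansions span $\mathbb R^k$, so the algorithm can output the rescaled $\mathbf w_j$. □

## 5 Open problems regarding exact learning curves

We have not determined the optimal curve for tailored expansions of a square matrix. Proposition 8 achieves a curve that initially falls with slope 4. Is this slope optimal?

The optimal algorithm predicts in the span, but we have not obtained it as the minimizer of a regularized training loss. Its features also range over exponentially many scales. Theorem 2(i) applies to regularized kernel logistic regression, and we do not know whether that particular algorithm can attain the bound.

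The hinge loss must have a different curve. Splitting the features into $k$ groups and storing the majority of each group gives hinge loss $1-\Omega(\sqrt{k/n})$ once the target is identified. Our reflection step uses the identity $\sigma(t)=e^t\sigma(-t)$, so finding the exact hinge curve will require another argument.
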